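# CHARACTERIZATION OF LOWER SEMICONTINUOUS CONVEX FUNCTIONS ON ALEXANDROV SPACES AND COMPLETE RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the characterization of lower semicontinuous convex functions by monotone subdifferentials is extended from Hadamard manifolds to all complete CAT($\kappa$) spaces, for geodesics shorter than $\pi/\sqrt\kappa$ when $\kappa>0$. It holds for the Dini subdifferential and for a smaller one that equals the Fréchet subdifferential on manifolds. The proof rests on a variational principle which needs neither local compactness nor extendable geodesics. A second characterization covers all complete finite dimensional Riemannian manifolds and all finite dimensional Alexandrov spaces with curvature bounded below. There, convexity and monotonicity are required along at least one minimizing geodesic between any two points of the domain.

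*Key words and phrases.* CAT($\kappa$) spaces, Riemannian manifolds, subdifferential, monotone vector fields, variational principle.

*Mathematics Subject Classification.* 49J52, 47H05, 53C23, 58C05.

## 1. INTRODUCTION

The subject of this paper is the question whether a monotone subdifferential forces a lower semicontinuous function on a curved space to be convex. In linear spaces the answer is classical. It is due to Poliquin [16] in $\mathbb R^n$, and to Correa, Jofré and Thibault [8, 9] in Banach spaces. On Hadamard manifolds, Barani [2] treated locally Lipschitz functions. Hosseini [14, Theorem 2.8] then showed that a proper lower semicontinuous function on a finite dimensional Hadamard manifold is convex exactly when its Clarke–Rockafellar subdifferential is monotone. That proof uses both the smooth structure and the convexity of the distance, so it applies neither to singular spaces nor in positive curvature.

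On singular spaces, subgradients have mostly been studied for functions already known to be convex. Chaipunya, Kohsaka and Kumam [7] introduced monotone vector fields on Hadamard spaces and proved that the subdifferential of a convex function is one. Gigli and Nobili [12] and Lewis, López-Acedo and Nicolae [15] developed convex subdifferentials in CAT($\kappa$) spaces. A Brøndsted–Rockafellar theorem for convex functions on geodesic spaces appears in [11]. In the converse direction, Han [13] related convexity of Sobolev functions on RCD spaces to a monotonicity of the gradient formulated through optimal transport. We know of no earlier converse for general lower semicontinuous functions on the spaces considered here.

We prove two such results. Both allow any proper lower semicontinuous $f$, and both identify the modulus of convexity $\alpha\in\mathbb R$ with the modulus of monotonicity.

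- On a complete CAT($\kappa$) space, $f$ is $\alpha$-convex if and only if its Dini subdifferential, or its metric subdifferential (Definition 1.3), is $\alpha$-monotone. If $\kappa>0$, both properties refer to geodesics shorter than $\pi/\sqrt\kappa$. This is Theorem 2.3. It includes every Hadamard space, of finite or infinite dimension.
- On a complete finite dimensional Riemannian manifold of arbitrary curvature, or a finite dimensional Alexandrov space with curvature bounded below, the equivalence holds for the proximal subdifferential. Here both properties are required along some minimizing geodesic between each two points of the domain. This is Theorem 2.5.

Each theorem contains the implication from monotonicity to convexity in [14, Theorem 2.8]. Section 3 shows that the restrictions on the geodesics are necessary. It also shows that the first theorem fails for the Fréchet subdifferential, even on a compact tree.

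Our references for metric geometry are [5, 6]. A *geodesic* is a shortest path of constant speed, defined on $[0,1]$ unless stated otherwise. Put $D_\kappa=\pi/\sqrt\kappa$ for $\kappa>0$ and $D_\kappa=\infty$ for $\kappa\le0$. A metric space $X$ is CAT($\kappa$) if points at distance less than $D_\kappa$ are joined by geodesics, and triangles of perimeter less than $2D_\kappa$ are no thicker than their comparison triangles in the model surface of curvature $\kappa$. Such a space is CAT($\kappa'$) for every $\kappa'\ge\kappa$. A *Hadamard space* is a complete CAT(0) space.

We say that $X$ is *of type* (L) if it is either a complete connected finite dimensional Riemannian manifold without boundary, or a complete length space of finite Hausdorff dimension with curvature bounded below in the sense of Alexandrov.

In all these spaces, angles between geodesics exist. The tangent cone $T_xX$ is the Euclidean cone over the *completion* of the space of geodesic directions at $x$. It is a complete metric space, with
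$$\langle u,v\rangle=|u||v|\cos\angle(u,v),\qquad d_x(u,v)^2=|u|^2+|v|^2-2\langle u,v\rangle .$$
On a manifold it is the usual tangent space. The triangle inequality for angles gives
$$|\langle u,w\rangle-\langle v,w\rangle|\le d_x(u,v)\,|w|. \tag{1.1}$$
For a geodesic $\gamma$ from $x$ to $y$, let $\gamma^+\in T_xX$ and $\gamma^-\in T_yX$ be the initial velocities of $\gamma$ and of its reverse. Both have length $d(x,y)$. If $X$ is CAT($\kappa$) and $d(x,y)<D_\kappa$, then $\gamma$ is unique, and we write $\log_xy=\gamma^+$.

**Definition 1.1.** Let $\alpha\in\mathbb R$ and let $\gamma$ be a geodesic of length $L$. A function $f:X\to(-\infty,+\infty]$ is *$\alpha$-convex along $\gamma$* if $t\mapsto f(\gamma(t))-\frac\alpha2L^2t^2$ is convex. A set-valued vector field $x\mapsto A(x)\subset T_xX$ is *$\alpha$-monotone along $\gamma$* if
$$\langle u,\gamma^+\rangle+\langle v,\gamma^-\rangle\le-\alpha L^2\qquad\text{for all }u\in A(\gamma(0)),\ v\in A(\gamma(1)).$$

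For $\alpha=0$ this is the monotonicity inequality of [7, 14]. All subdifferentials below are empty outside $\operatorname{dom}f=\{f<\infty\}$.

**Definition 1.2.** Let $x\in\operatorname{dom}f$. A vector $v\in T_xX$ belongs to the *Fréchet subdifferential* $\partial_Ff(x)$ if, for every $\varepsilon>0$,
$$f(\gamma(1))\ge f(x)+\langle v,\gamma^+\rangle-\varepsilon|\gamma^+|$$
for all sufficiently short geodesics $\gamma$ from $x$. It belongs to the *proximal subdifferential* $\partial_Pf(x)$ if this holds with $C|\gamma^+|^2$ in place of $\varepsilon|\gamma^+|$, for some constant $C$. It belongs to the *Dini subdifferential* $\partial_Df(x)$ if
$$\liminf_{t\downarrow0}\frac{f(\gamma(t))-f(x)}t\ge\langle v,\gamma^+\rangle\qquad\text{for every geodesic $\gamma$ from }x.$$

Under an upper curvature bound we also use squared distances as test functions.

**Definition 1.3.** Let $x\in\operatorname{dom}f$ have a CAT($\kappa$) neighborhood. A vector $v\in T_xX$ belongs to the *metric subdifferential* $\partial_mf(x)$ if for every $\varepsilon>0$ there are $\lambda>0$ and a point $p$ of this neighborhood such that
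$$d(x,p)<\min\{\varepsilon,D_\kappa\},\qquad d_x(v,\lambda^{-1}\log_xp)<\varepsilon,$$
and $x$ is a local minimizer of $f+\frac1{2\lambda}d(\cdot,p)^2+\varepsilon\, d(\cdot,x)$.

These notions are local. Multiplying the metric by $c>0$ divides the lengths of subgradients by $c$ and replaces $\alpha$ by $\alpha/c^2$. We may therefore compute in CAT(1) spaces.

For a triangle $x,y,z$ of perimeter less than $2\pi$ with $z\ne x$, put
$$P_x(y,z):=d(x,y)\cos\tilde\angle_x(y,z),$$
where $\tilde\angle_x(y,z)$ is the angle at $\bar x$ of the comparison triangle $\bar x,\bar y,\bar z$ on the unit sphere. We set $P_x(x,z)=0$.

**Lemma 1.4.** *Let $x,y,z$ be a triangle of perimeter less than $2\pi$ in a CAT(1) space. Let $t\mapsto y_t$ and $t\mapsto z_t$ be the geodesics from $x$ to $y$ and to $z$.*

*(a) If $z\ne x$ and $\tau=d(x,z_t)$, then*
$$d(y,z_t)^2\le d(x,y)^2+\tau^2-2\tau P_x(y,z),\qquad d(x,z)P_x(y,z)\le\langle\log_xy,\log_xz\rangle .$$

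*(b) If $d(x,z)\le1$ and $d(x,y)\le\frac12$, then*
$$d(y,z)^2-d(x,z)^2\ge-2\langle\log_xy,\log_xz\rangle,$$
$$d(y,z_t)^2-d(x,z_t)^2\le d(x,y)^2+t\big(d(y,z)^2-d(x,z)^2\big).$$

*(c) If $d(x,y),d(x,z)\le1$, then $d(y_t,z_t)\le2t\,d(y,z)$.*

*(d) If all three sides are at most $1$, then*
$$d(y,z_{1/2})^2\le4\left[\tfrac12d(y,x)^2+\tfrac12d(y,z)^2-\tfrac14d(x,z)^2\right].$$

*Proof.* The exponential map of the sphere at $\bar x$ is 1-Lipschitz. Its inverse is $(1/\sin1)$-Lipschitz on the closed unit ball about $\bar x$. Together with the comparison of distances and angles, these facts give (a) and (c).

Part (b) is clear if $z=x$. Otherwise, the side $[\bar x,\bar y]$ stays within $3/2<\pi/2$ of $\bar z$, so $d(\cdot,\bar z)^2$ is convex on it. Hence
$$d(y,z)^2-d(x,z)^2\ge-2d(x,z)P_x(y,z),$$
and both claims follow from (a).

For (d), let $\delta\ge0$ be the bracket, $c=d(x,z)$ and $\mu=d(\bar y,\bar z_{1/2})\ge d(y,z_{1/2})$. The function $s\mapsto\cos\sqrt s$ is convex and $\frac12$-Lipschitz on $[0,\pi^2]$. The spherical median formula therefore gives
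$$\cos\mu\cos\tfrac c2=\tfrac12\big(\cos d(y,x)+\cos d(y,z)\big)\ge\cos\sqrt{c^2/4+\delta}\ge\cos\tfrac c2-\tfrac\delta2 .$$
Thus $2\mu^2/\pi^2\le1-\cos\mu\le\delta/(2\cos\frac12)$, which implies $\mu^2\le4\delta$. □

**Lemma 1.5.** *In a CAT($\kappa$) space,*
$$\partial_Pf(x)\subset\partial_Ff(x)\subset\partial_mf(x)\subset\partial_Df(x).$$
*On a finite dimensional Riemannian manifold, $\partial_mf=\partial_Ff$.*

*Proof.* We may take $\kappa=1$. The first inclusion is immediate.

Let $v\in\partial_Ff(x)$ and $0<\varepsilon<1$. Geodesic directions are dense, so there is $w=\lambda^{-1}\log_xp$ with $d(x,p)<\varepsilon$ and $d_x(v,w)<\varepsilon/2$. For $y$ near $x$, (1.1) and Lemma 1.4(b) give
$$f(y)-f(x)\ge\langle w,\log_xy\rangle-\varepsilon d(x,y)\ge-\frac{d(y,p)^2-d(x,p)^2}{2\lambda}-\varepsilon d(x,y).$$
So $v\in\partial_mf(x)$.

Now let $v\in\partial_mf(x)$, with $\varepsilon,p,\lambda$ as in Definition 1.3, and let $\gamma$ be a geodesic from $x$. By the first variation formula [5, II.3.6], the right derivative of $\frac12d(\gamma(t),p)^2$ at $0$ is $-\langle\log_xp,\gamma^+\rangle$. The lower limit in Definition 1.2 is therefore at least $\langle v,\gamma^+\rangle-2\varepsilon|\gamma^+|$. Letting $\varepsilon\to0$ gives $v\in\partial_Df(x)$.

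A Riemannian manifold is locally CAT($\kappa$), with $\kappa$ depending on the point [5, II.1A.6]. For $p$ near $x$, the function $\frac12d(\cdot,p)^2$ is differentiable at $x$ with gradient $-\log_xp$. Hence the preceding estimate is uniform in the direction, and $\partial_mf\subset\partial_Ff$. □

The next lemma is the easy half of our theorems; compare [7, Proposition 3.7].

**Lemma 1.6.** *If $f$ is $\alpha$-convex along a geodesic $\gamma$, then $\partial_Df$ is $\alpha$-monotone along $\gamma$.*

*Proof.* Let $\gamma$ join $x$ to $y$, and let $u\in\partial_Df(x)$, $v\in\partial_Df(y)$. Since the difference quotients of a convex function are monotone,
$$\langle u,\gamma^+\rangle\le f(y)-f(x)-\tfrac\alpha2d(x,y)^2,\qquad\langle v,\gamma^-\rangle\le f(x)-f(y)-\tfrac\alpha2d(x,y)^2.$$
The sum of these inequalities is the assertion. □

## 2. VARIATIONAL PRINCIPLE AND CHARACTERIZATION OF CONVEX FUNCTIONS

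We begin by producing subgradients of an arbitrary lower semicontinuous function on a complete CAT(1) space. With them we characterize convexity under an upper curvature bound. Spaces of type (L) are treated at the end of the section by a different argument.

The Moreau–Yosida approximation of a function $g$ is
$$g_\lambda(p):=\inf_{y\in X}\Big\{g(y)+\frac1{2\lambda}d(y,p)^2\Big\},\qquad\lambda>0.$$
In a Hadamard space this infimum can fail to be attained on an open set. For instance, glue segments of lengths $1+1/n$, $n\ge1$, and one further segment $I$ at a common endpoint. Let $g$ be $0$ at the free ends of the former segments and $+\infty$ elsewhere. The infimum is then attained for no $p\in I$.

The following theorem replaces attainment. Its iteration is in the spirit of Borwein and Preiss [4], and the idea of moving the base point towards an almost nearest point goes back to Stechkin; see [3]. The additional difficulty here is to obtain a single tangent vector in the limit, since tangent vectors cannot be added as in a linear space.

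**Theorem 2.1.** *Let $X$ be a complete CAT(1) space and let $g:X\to[0,+\infty]$ be lower semicontinuous. Suppose that $2\lambda g_\lambda(p)<1$. Then for every $\varepsilon>0$ there are $x\in X$ with $d(x,p)<1$ and $v\in\partial_mg(x)$ such that*
$$g(x)+\frac{d(x,p)^2}{2\lambda}\le g_\lambda(p)+\varepsilon,\qquad d_x(v,\lambda^{-1}\log_xp)\le\varepsilon. \tag{2.1}$$

*Proof.* Choose $\eta\in(0,1)$ so small that $16\eta\le\varepsilon$, $2\lambda\eta^2\le\varepsilon$ and
$$S:=\sqrt{2g_\lambda(p)/\lambda+2\eta^2}+6\eta<1/\lambda .$$
Put $\lambda_n=2^{-n}\lambda$, $\eta_n=2^{-n}\eta$ and $p_0=p$.

*(i) Construction of $x$.* Given $p_n$, put $E_n=g_{\lambda_n}(p_n)$ and choose $x_n$ such that, with $s_n=d(x_n,p_n)/\lambda_n$,
$$g(x_n)+\tfrac12\lambda_ns_n^2\le E_n+\lambda_n\eta_n^2 .$$
Since $g\ge0$, we have $s_0\le S-6\eta$. If $s_n\le S$, then $d(x_n,p_n)<1$, and we let $p_{n+1}$ be the midpoint of $p_n$ and $x_n$. Testing $E_{n+1}$ with $x_n$ gives
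$$E_{n+1}\le E_n-\tfrac14\lambda_ns_n^2+\lambda_n\eta_n^2. \tag{2.2}$$
Since $d(x_{n+1},p_n)\le\frac12\lambda_n(s_n+s_{n+1})$, testing $E_n$ with $x_{n+1}$ gives
$$E_n\le E_{n+1}-\tfrac14\lambda_ns_{n+1}^2+\tfrac18\lambda_n\eta_n^2+\tfrac18\lambda_n(s_n+s_{n+1})^2 .$$
Adding the two inequalities yields $|s_{n+1}-s_n|\le3\eta_n$. By induction $s_n\le s_0+6\eta\le S$ for all $n$, so the construction never stops.

As $d(p_n,p_{n+1})=\lambda_{n+1}s_n$, the sequences $(p_n)$ and $(x_n)$ converge to a common point $x$, and $d(x,p_n)\le\lambda_nS<1$. Put $W_n=\frac14\sum_{k\ge n}\lambda_ks_k^2$. Since $\sum_{k\ge n}\lambda_{k+1}=\lambda_n$, the Cauchy–Schwarz inequality gives $d(x,p_n)^2\le2\lambda_nW_n$. For $k\ge n$, summation of (2.2) shows that
$$g(x_k)\le E_k+\lambda_k\eta_k^2\le E_n-W_n+W_k+2\lambda_n\eta_n^2 .$$
Letting $k\to\infty$ and using lower semicontinuity, we obtain
$$g(x)+\frac{d(x,p_n)^2}{2\lambda_n}\le g(x)+W_n\le E_n+2\lambda_n\eta_n^2. \tag{2.3}$$
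For $n=0$ this gives the first inequality in (2.1).

*(ii) Construction of $v$.* We have
$$E_n\le g(x)+\frac{d(x,p_n)^2}{2\lambda_n},\qquad W_n=\tfrac14\lambda_ns_n^2+W_{n+1}\ge\frac{d(p_n,p_{n+1})^2+d(p_{n+1},x)^2}{\lambda_n}.$$
Inserting these in the second inequality of (2.3), we find
$$\tfrac12d(p_n,p_{n+1})^2+\tfrac12d(p_{n+1},x)^2-\tfrac14d(x,p_n)^2\le\lambda_n^2\eta_n^2 .$$
Let $c_n:[0,\lambda_n]\to X$ be the geodesic from $x$ to $p_n$. By Lemma 1.4(d), $d(p_{n+1},c_n(\lambda_{n+1}))\le2\lambda_n\eta_n$. Lemma 1.4(c) then gives $d(c_n(t),c_{n+1}(t))\le8\eta_nt$ for $t\le\lambda_{n+1}$. Consequently,
$$d(c_k(t),c_n(t))\le16\eta_kt\qquad(n\ge k,\ 0\le t\le\lambda_n). \tag{2.4}$$
Put $v_n=\lambda_n^{-1}\log_xp_n$. Dividing (2.4) by $t$ and letting $t\downarrow0$ gives $d_x(v_k,v_n)\le16\eta_k$. Thus $(v_n)$ converges to some $v\in T_xX$, and $d_x(v,v_0)\le16\eta\le\varepsilon$.

*(iii) The vector $v$ is a subgradient.* Fix $k$ and put $\beta=\sqrt{\eta_k}$. Let $y$ satisfy
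$$0<\rho:=d(x,y)\le\min\{\tfrac12,\beta\lambda_k\}.$$
Choose $n\ge k$ with $\beta\lambda_n/2<\rho\le\beta\lambda_n$, and put $q=c_k(\lambda_n)$. By (2.4), $d(q,p_n)\le16\eta_k\lambda_n$. The distances from $x$ and $y$ to $q$ and $p_n$ are all at most $(S+1)\lambda_n$. Using (2.3), then these bounds, and then Lemma 1.4(b) with $z=p_k$ and $t=\lambda_n/\lambda_k$, we get
$$\begin{aligned}
g(x)-g(y)&\le\frac{d(y,p_n)^2-d(x,p_n)^2}{2\lambda_n}+2\lambda_n\eta_n^2\\
&\le\frac{d(y,q)^2-d(x,q)^2}{2\lambda_n}+(32S+34)\eta_k\lambda_n\\
&\le\frac{d(y,p_k)^2-d(x,p_k)^2}{2\lambda_k}+\frac{\rho^2}{2\lambda_n}+(32S+34)\eta_k\lambda_n .
\end{aligned}$$
Here $\rho^2/\lambda_n\le\beta\rho$ and $\eta_k\lambda_n\le2\beta\rho$. Hence $x$ is a local minimizer of
$$g+\frac1{2\lambda_k}d(\cdot,p_k)^2+(64S+69)\sqrt{\eta_k}\,d(\cdot,x).$$
Since $p_k\to x$, $v_k\to v$ and $\eta_k\to0$, we conclude that $v\in\partial_mg(x)$. □

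In Hadamard spaces, monotonicity is combined with a quadrilateral inequality in [7, Proposition 4.3]. We need a form of this step that survives in positive curvature.

**Lemma 2.2.** *Let $a,b,x,y$ be points of a CAT(1) space. Put $L=d(a,b)$ and $R=d(a,x)+d(b,y)$. If $R<\min\{1,L,\pi-L\}$, then*
$$P_a(x,b)+P_b(y,a)+P_x(a,y)+P_y(b,x)\ge-\frac{9R^2}{\sin L}.$$

*Proof.* Each term has the form $P_z(z',w)$, where $\rho=d(z,z')\le R$ and $D=d(z,w)$ satisfies $|D-L|\le R$. In particular $D>0$. Each of the four triangles has perimeter at most $2L+2R<2\pi$. For $\rho>0$, the spherical law of cosines gives
$$\sin\rho\,\sin D\,\cos\tilde\angle_z(z',w)=\cos d(z',w)-\cos\rho\cos D\ge\cos d(z',w)-\cos D-\tfrac12R^2 .$$
Moreover $|\sin\rho\sin D-\rho\sin L|\le\rho^3/6+\rho R\le\frac76R^2$. Therefore
$$\sin L\cdot P_z(z',w)\ge\cos d(z',w)-\cos D-2R^2,$$
which also holds for $\rho=0$. If $\Sigma$ is the sum of the four terms, then
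$$\sin L\cdot\Sigma\ge2\big[\cos d(x,b)+\cos d(a,y)-\cos d(a,b)-\cos d(x,y)\big]-8R^2. \tag{2.5}$$

By Berestovskii's theorem [5, II.3.14], the Euclidean cone over a CAT(1) space is CAT(0). Place the four points at radius one in this cone. Their squared distances become $2-2\cos d(\cdot,\cdot)$.

In a CAT(0) space, the sum of the squared diagonals of a quadrilateral is at most the sum of its squared sides. This follows by applying the midpoint comparison inequality twice at the midpoint of one diagonal. For the quadrilateral $a,b,y,x$, it shows that twice the bracket in (2.5) is at least $-d(a,x)^2-d(b,y)^2\ge-R^2$. □

We can now prove the first characterization. As in [8, 14], we pass through the Moreau–Yosida approximation. We do not show that it is convex. Instead, we bound its failure of convexity by the difference of two such approximations.

**Theorem 2.3.** *Let $X$ be a complete CAT($\kappa$) space, let $0<r\le D_\kappa$ and $\alpha\in\mathbb R$, and let $f:X\to(-\infty,+\infty]$ be proper and lower semicontinuous. The following are equivalent.*

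*(a) $f$ is $\alpha$-convex along every geodesic of length less than $r$.*

*(b) $\partial_Df$ is $\alpha$-monotone along every geodesic of length less than $r$.*

*(c) $\partial_mf$ is $\alpha$-monotone along every geodesic of length less than $r$.*

*Moreover, $f$ is $\alpha$-convex along a given geodesic of length less than $r$ as soon as (c) holds for the geodesics with endpoints in some neighborhood $\Omega$ of its image.*

*Proof.* Lemmas 1.6 and 1.5 give (a)$\Rightarrow$(b)$\Rightarrow$(c). It remains to prove the last assertion.

By passing to subsegments, it suffices to consider a unit speed geodesic $\gamma:[0,\ell]\to\Omega$ with $0<\ell<r$ and both endpoints in $\operatorname{dom}f$. Put $\phi=f\circ\gamma$. We must show that $\psi(t)=\phi(t)-\alpha t^2/2$ is convex. After decreasing $r$ to a finite number greater than $\ell$, increasing $\kappa$ if necessary, and rescaling, we may assume that $\kappa=1$ and $r\le\pi$.

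The image of $\gamma$ is compact. Hence for some $\rho_0>0$ its closed $\rho_0$-neighborhood $U$ lies in $\Omega$ and $f$ is bounded below on $U$. Adding a constant, we assume $f\ge1$ on $U$. Let $g=f$ on $U$ and $g=+\infty$ elsewhere, and define
$$h_\lambda=g_\lambda\circ\gamma,\qquad\omega_\lambda=h_\lambda-h_{2\lambda}.$$
Since $U$ is bounded, $h_\lambda$ is Lipschitz. We have $1\le h_\lambda\le\phi$ and $0\le\omega_\lambda\le h_\lambda$. By lower semicontinuity, $h_\lambda\uparrow\phi$ as $\lambda\downarrow0$.

We prove three statements.

(i) Let $0<\delta<\ell$ and $K\ge1$, and put $C_\delta=80/\min\{\sin\delta,\sin\ell\}$. For all sufficiently small $\lambda\in(0,1)$,
$$h_\lambda'(s)-h_\lambda'(t)\le-\alpha(t-s)+\alpha^2\lambda+C_\delta\big(\omega_\lambda(s)+\omega_\lambda(t)\big) \tag{2.6}$$
whenever $s,t\in(0,\ell)$ are points of differentiability with $t-s\ge\delta$ and $h_\lambda(s),h_\lambda(t)\le K$.

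(ii) The function $\phi$ is bounded.

(iii) The function $\psi$ is convex.

*Proof of (i).* Take $\lambda$ so small that
$$4\sqrt{\lambda(K+1)}<\min\{1,\delta,r-\ell,\rho_0\}. \tag{2.7}$$
In particular $2\lambda K<1$. Put $a=\gamma(s)$, $b=\gamma(t)$ and $L=t-s$, and let $0<\tau<\min\{1,\delta\}$. Apply Theorem 2.1 with $\varepsilon=\tau^2$ at $a$ and at $b$. We obtain points $x,y$ and vectors $u\in\partial_mg(x)$, $v\in\partial_mg(y)$.

By (2.1),
$$h_{2\lambda}(s)\le g(x)+\frac{d(a,x)^2}{4\lambda}\le h_\lambda(s)+\tau^2-\frac{d(a,x)^2}{4\lambda},$$
and similarly at $t$. Thus $R=d(a,x)+d(b,y)$ satisfies
$$R^2\le8\lambda\big(\omega_\lambda(s)+\omega_\lambda(t)+2\tau^2\big)\le16\lambda(K+1). \tag{2.8}$$
By (2.7), Lemma 2.2 applies, $0<d(x,y)<r$, and $x,y$ are interior points of $U$. Therefore $u\in\partial_mf(x)$ and $v\in\partial_mf(y)$, so that
$$\langle u,\log_xy\rangle+\langle v,\log_yx\rangle\le-\alpha\,d(x,y)^2 .$$
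From (1.1), (2.1) and Lemma 1.4(a) we have
$$\langle u,\log_xy\rangle\ge d(x,y)\big(\lambda^{-1}P_x(a,y)-\tau^2\big),$$
and likewise for $v$. Since $|d(x,y)-L|\le R$, it follows that
$$\frac{P_x(a,y)+P_y(b,x)}\lambda\le-\alpha L+|\alpha|R+2\tau^2. \tag{2.9}$$

Next, test $h_\lambda(s+\tau)$ with $x$ and $h_\lambda(t-\tau)$ with $y$. By (2.1) and Lemma 1.4(a),
$$\frac{h_\lambda(s+\tau)-h_\lambda(s)}\tau+\frac{h_\lambda(t-\tau)-h_\lambda(t)}\tau\le2\tau+\frac\tau\lambda-\frac{P_a(x,b)+P_b(y,a)}\lambda .$$
We use Lemma 2.2, (2.9) and the inequality $|\alpha|R\le\alpha^2\lambda+R^2/\lambda$. They show that the right side is at most
$$2\tau+\frac\tau\lambda+2\tau^2-\alpha L+\alpha^2\lambda+\frac{10R^2}{\lambda\sin L}.$$
Inserting the first bound in (2.8) and letting $\tau\downarrow0$ proves (2.6).

*Proof of (ii).* The constant $C_\delta$ does not depend on $K$, so we may define
$$B=\max\{\phi(0),\phi(\ell)\},\qquad N=\frac{4B}\ell+|\alpha|\ell+\alpha^2+C_{\ell/4}(B+2),\qquad K=Be^{N\ell}+1 .$$
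Let $\lambda$ be small enough for (i) with this $K$ and $\delta=\ell/4$.

Let $t_0$ be the least number in $[3\ell/4,\ell]$ such that $h_\lambda\le B+1$ on $[t_0,\ell]$. Since $h_\lambda(\ell)\le B$, we have $t_0<\ell$. Either $t_0=3\ell/4$ or $h_\lambda(t_0)=B+1$. In both cases the mean value of $h_\lambda'$ on $[t_0,\ell]$ is at most $4B/\ell$. So there is a point of differentiability $t\in(3\ell/4,\ell)$ with
$$h_\lambda(t)\le B+1,\qquad h_\lambda'(t)\le4B/\ell .$$
Use this $t$ in (2.6). Since $\omega_\lambda\le h_\lambda$ and $h_\lambda\ge1$, we obtain
$$h_\lambda'(s)\le Nh_\lambda(s)\qquad\text{for almost every }s\in[0,\ell/2]\text{ with }h_\lambda(s)\le K.$$
Now $h_\lambda(0)\le B$. If $s\le\ell/2$ and $h_\lambda\le K$ on $[0,s]$, then integration gives $h_\lambda(s)\le Be^{Ns}\le K-1$. By continuity, $h_\lambda$ never reaches $K$ on $[0,\ell/2]$. Letting $\lambda\downarrow0$ shows that $\phi\le K$ there. Reversing $\gamma$ gives the same bound on $[\ell/2,\ell]$.

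*Proof of (iii).* By (ii), the functions $\omega_\lambda$ are uniformly bounded and tend to zero pointwise. Let $0\le s_1<s_2<t_1<t_2\le\ell$. Apply (i) with $K=\sup\phi$ and $\delta=t_1-s_2$, and average (2.6) over $s\in[s_1,s_2]$ and $t\in[t_1,t_2]$. As $\lambda\downarrow0$, dominated convergence gives
$$\frac{\psi(s_2)-\psi(s_1)}{s_2-s_1}\le\frac{\psi(t_2)-\psi(t_1)}{t_2-t_1}.$$
Let $t_1\downarrow s_2$. Since $\liminf\psi(t_1)\ge\psi(s_2)$, the inequality remains true with $t_1=s_2$. Hence $\psi$ is convex. □

We turn to spaces of type (L), which need not be CAT($\kappa$) for any $\kappa$. We use three standard properties; see [6, Chapter 10] for the Alexandrov case.

(L1) Closed balls are compact and any two points are joined by a geodesic. Geodesics do not branch, so a proper subsegment of a geodesic is the only geodesic between its endpoints.

(L2) Each $T_xX$ is a geodesic space of nonnegative curvature. Thus any $w_1,w_2\in T_xX$ have a midpoint $m$, and
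$$d_x(m,w)^2\ge\tfrac12d_x(w_1,w)^2+\tfrac12d_x(w_2,w)^2-\tfrac14d_x(w_1,w_2)^2\qquad\text{for all }w\in T_xX.$$

(L3) For every geodesic $\sigma$ from $x$ to $z$ there is $C$ such that
$$d(\gamma(1),z)^2\le d(x,z)^2-2\langle\sigma^+,\gamma^+\rangle+C|\gamma^+|^2$$
for all sufficiently short geodesics $\gamma$ from $x$.

In an Alexandrov space, (L3) follows from Toponogov's hinge comparison with a hyperbolic plane. On a manifold it is trivial for $z=x$. Otherwise take $z'\ne x$ on $\sigma$ close to $x$. The function $(d(\cdot,z')+d(z',z))^2$ is smooth near $x$ and majorizes $d(\cdot,z)^2$. At $x$ it has the same value, and its gradient is $-2\sigma^+$.

**Lemma 2.4.** *Let $X$ be of type (L), let $a,y\in X$ and $K,\tau>0$. Suppose that $x\in\operatorname{dom}f$, $x\ne y$, is a local minimizer of*
$$f+Kd(\cdot,y)+\frac K{2\tau}d(\cdot,a)^2 .$$
*Then for every geodesic $\sigma$ from $x$ to $y$ there is $u\in\partial_Pf(x)$ with*
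$$\langle u,\sigma^+\rangle\ge K\Big(1-\frac{d(x,a)}\tau\Big)d(x,y).$$

*Proof.* Let $c$ be a geodesic from $x$ to $a$. Put $e=\sigma^+/d(x,y)$, $w_1=Ke$ and $w_2=(K/\tau)c^+$. We combine (L3) with the inequality
$$d(x',y)-d(x,y)\le\frac{d(x',y)^2-d(x,y)^2}{2d(x,y)}.$$
For some $C$ and all sufficiently short geodesics $\gamma$ from $x$, this gives
$$f(\gamma(1))-f(x)\ge\langle w_1,\gamma^+\rangle+\langle w_2,\gamma^+\rangle-C|\gamma^+|^2 .$$
Let $m$ be a midpoint of $w_1$ and $w_2$, and put $u=2m$. In (L2), replace $w$ by $tw$, cancel the terms in $t^2$, divide by $t$ and let $t\to\infty$. The result is $\langle u,w\rangle\le\langle w_1,w\rangle+\langle w_2,w\rangle$. Hence $u\in\partial_Pf(x)$. Finally, by (1.1),
$$\langle u,e\rangle\ge2K-2d_x(m,w_1)=2K-d_x(w_1,w_2)\ge K-|w_2| .$$
Since $|w_2|=Kd(x,a)/\tau$, the proof is complete. □

The next proof borrows the doubling of variables from viscosity theory [10]. It also differentiates a Moreau–Yosida type value function in its parameter, as in [1, Chapter 3].

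**Theorem 2.5.** *Let $X$ be of type (L), let $\alpha\in\mathbb R$, and let $f:X\to(-\infty,+\infty]$ be proper and lower semicontinuous. The following are equivalent.*

*(a) Any two points of $\operatorname{dom}f$ are joined by a geodesic along which $f$ is $\alpha$-convex.*

*(b) Any two points of $\operatorname{dom}f$ are joined by a geodesic along which $\partial_Df$ is $\alpha$-monotone.*

*(c) Any two points of $\operatorname{dom}f$ are joined by a geodesic along which $\partial_Pf$ is $\alpha$-monotone.*

*Proof.* Lemma 1.6 and the inclusion $\partial_Pf\subset\partial_Df$ give (a)$\Rightarrow$(b)$\Rightarrow$(c). Assume (c), and let $a,b\in\operatorname{dom}f$ with $L=d(a,b)>0$. We first find a midpoint $m$ of $a$ and $b$ such that
$$2f(m)\le f(a)+f(b)-\tfrac14\alpha L^2. \tag{2.10}$$

Let $Y$ be the closed ball of radius $2L$ about $a$. It is compact, so we may assume $f\ge0$ on $Y$. Put $H=f(a)+f(b)+|\alpha|L^2+1$. Fix $T\in(0,L/2)$, and take $K$ so large that
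$$\varepsilon:=H/K+2\sqrt{LH/K}<L-2T .$$
For $x,y\in Y$ write $\xi=d(a,x)$ and $\zeta=d(b,y)$. For $0<\tau\le T$ define
$$\begin{aligned}
Q_\tau(x,y)&=d(x,y)-L+\tau+\frac{\xi^2+\zeta^2}{2\tau}\\
&=\big[\xi+d(x,y)+\zeta-L\big]+\frac{(\xi-\tau)^2+(\zeta-\tau)^2}{2\tau}.
\end{aligned}$$
Both terms in the last line are nonnegative. Let
$$V(\tau)=\min_{x,y\in Y}\{f(x)+f(y)+KQ_\tau(x,y)\}.$$
The function $V$ is locally Lipschitz on $(0,T]$. Testing with $(a,b)$ gives $V(\tau)\le f(a)+f(b)+K\tau$.

Suppose that $V(\tau)\le H$, and let $(x,y)$ be a minimizer. Then $Q_\tau(x,y)\le H/K$, whence
$$|\xi-\tau|\le\frac\varepsilon2,\qquad|\zeta-\tau|\le\frac\varepsilon2,\qquad|d(x,y)-(L-2\tau)|\le\varepsilon. \tag{2.11}$$
In particular, $0<d(x,y)<2L$ and $\xi,\zeta<L/2$. So $x$ and $y$ are distinct interior points of $Y$. Take the geodesic from $x$ to $y$ provided by (c), and apply Lemma 2.4 at both of its ends. Monotonicity yields
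$$K\Big(2-\frac{\xi+\zeta}\tau\Big)\le-\alpha\,d(x,y).$$
The smooth function $\tau'\mapsto f(x)+f(y)+KQ_{\tau'}(x,y)$ touches $V$ from above at $\tau$. Hence, if $\tau<T$ and $V$ is differentiable at $\tau$,
$$V'(\tau)=K\Big(1-\frac{\xi^2+\zeta^2}{2\tau^2}\Big)\le K\Big(2-\frac{\xi+\zeta}\tau\Big)\le-\alpha\,d(x,y). \tag{2.12}$$

Thus $V'\le2|\alpha|L$ almost everywhere on $\{V\le H\}$. Since $\limsup_{\tau\downarrow0}V(\tau)\le f(a)+f(b)$ and $2|\alpha|LT\le|\alpha|L^2$, the function $V$ never reaches $H$. So (2.11) holds on all of $(0,T]$, and (2.12) gives $V'(\tau)\le-\alpha(L-2\tau)+|\alpha|\varepsilon$ almost everywhere. For a minimizer $(x,y)$ at $\tau=T$, integration gives
$$f(x)+f(y)\le V(T)\le f(a)+f(b)-\alpha T(L-T)+|\alpha|T\varepsilon .$$
Now let $T\uparrow L/2$, choosing $K$ accordingly, so that $\varepsilon\to0$. By (2.11) and compactness, $x$ and $y$ converge along a subsequence to the same midpoint $m$ of $a$ and $b$. Lower semicontinuity gives (2.10).

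Inserting such midpoints repeatedly defines a map on the dyadic rationals of $[0,1]$, which extends to a geodesic $\gamma$ from $a$ to $b$. Put $\psi(t)=f(\gamma(t))-\frac\alpha2L^2t^2$. By (2.10) and induction,
$$\psi(t)\le(1-t)\psi(0)+t\psi(1)$$
for dyadic $t$. By lower semicontinuity this holds for all $t\in[0,1]$, so $\gamma$ lies in $\operatorname{dom}f$.

Finally, apply the same construction to the endpoints of a proper subsegment of $\gamma$. By (L1), the resulting geodesic is that subsegment. Hence $\psi$ lies below all its chords, which proves (a). □

## 3. APPLICATIONS AND EXAMPLES

We record two consequences of Theorem 2.3 and then give two examples concerning the hypotheses. On a Hadamard space, put
$$\partial^cf(x)=\{v\in T_xX:\ f(y)\ge f(x)+\langle v,\log_xy\rangle\text{ for all }y\in X\},\qquad x\in\operatorname{dom}f.$$

**Corollary 3.1.** *A proper lower semicontinuous function $f$ on a Hadamard space is convex if and only if $\partial_mf$ is monotone. In that case*
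$$\partial^cf=\partial_Pf=\partial_Ff=\partial_mf=\partial_Df .$$

*Proof.* Apply Theorem 2.3 with $\kappa=\alpha=0$ and $r=\infty$. For convex $f$, the first inequality in the proof of Lemma 1.6 shows that $\partial_Df\subset\partial^cf$. Since $\partial^cf\subset\partial_Pf$, Lemma 1.5 gives the equalities. □

On a Hadamard manifold, $\partial_mf=\partial_Ff$ is contained in the Clarke–Rockafellar subdifferential [14, Lemma 1.7]. Monotonicity of the latter therefore implies convexity, as in [14, Theorem 2.8].

For real-valued functions, only local assumptions are needed. A *local geodesic* is a constant speed curve that is locally a shortest path, and $\alpha$-convexity along it is defined as in Definition 1.1.

**Corollary 3.2.** *Suppose that every point of a metric space $X$ is the center of a closed ball of positive radius which is a complete CAT($\kappa$) space, where $\kappa$ may depend on the point. Let $f:X\to\mathbb R$ be lower semicontinuous. Then $f$ is $\alpha$-convex along every local geodesic if and only if each point has a neighborhood $\Omega$ such that $\partial_mf$ is $\alpha$-monotone along all geodesics with endpoints in $\Omega$.*

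*Proof.* Necessity follows from Lemmas 1.5 and 1.6. For sufficiency, apply the last assertion of Theorem 2.3 in a ball about a point of the local geodesic. We take $\Omega$ in the interior of this ball, where restricting $f$ to the ball does not change $\partial_mf$. It follows that $f$ is $\alpha$-convex along a short piece around each point of the curve. A locally convex real-valued function on an interval is convex. □

Corollary 3.2 applies to every connected finite dimensional Riemannian manifold, complete or not, with $\partial_mf=\partial_Ff$. On singular spaces the distinction between these two subdifferentials is essential.

**Example 3.3.** *There is a nonconvex 1-Lipschitz function on a compact Hadamard space whose Fréchet and proximal subdifferentials are monotone.*

Let $T_0$ be a segment of length one with an endpoint $o$, called the root. Obtain $T_{n+1}$ from $T_n$ by attaching, at the midpoint of each edge, a new segment of half the length of that edge. Each edge is thereby replaced by three edges of half its length. The completion $X$ of $\bigcup_nT_n$ is a compact $\mathbb R$-tree, hence a Hadamard space.

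The tree $X$ is the union of three copies of itself scaled by $\frac12$, which meet at the midpoint of $T_0$. The lower copy is rooted at $o$, and the two upper copies are rooted at this midpoint. The height $d(o,\cdot)$ has maximum one. Let $f=-d(o,\cdot)$. On the geodesic joining highest points of the two upper copies, $f$ equals $-1$ at the ends and $-\frac12$ in the middle. So $f$ is not convex.

We claim that for every $x$ and every direction $e$ at $x$ there are points $y_j\to x$, $y_j\ne x$, lying in direction $e$ and satisfying $f(y_j)\le f(x)$. This is clear unless $x\ne o$ and $e$ points towards $o$. In that case choose nested copies $X_n\ni x$ of scale $2^{-n}$, none of which has $x$ as its root. The roots converge to $x$, so $X_{n+1}$ is an upper copy of $X_n$ for infinitely many $n$. For each such $n$, a highest point of the other upper copy lies in direction $e$ and is at least as high as $x$. This proves the claim.

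The space of directions of a tree is discrete, so every nonzero $v\in T_xX$ has a geodesic direction $e$. If $v\in\partial_Ff(x)$, the claim gives
$$0\ge f(y_j)-f(x)\ge|v|\,d(x,y_j)-o(d(x,y_j)),$$
which is impossible. Thus $\partial_Pf(x)\subset\partial_Ff(x)\subset\{0\}$ for all $x$, and both vector fields are monotone.

**Example 3.4.** On the unit sphere $S^2$, fix a meridian from the north pole to the south pole, parametrized by arclength $\theta\in[0,\pi]$. Let $f=-\sqrt{\theta(\pi-\theta)}$ on this meridian and $f=+\infty$ elsewhere. Then $f$ is lower semicontinuous and convex along every geodesic of length less than $\pi$.

At the poles, the derivative of $f$ along the meridian is $-\infty$, so $\partial_Df$ is empty there. The poles are the only antipodal pair in $\operatorname{dom}f$. Together with Lemma 1.6, this shows that $\partial_Df$ is monotone along *every* geodesic, including those of length $\pi$. Yet $f$ is not convex along any other meridian.

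Hence Theorem 2.3 does not extend to geodesics of length $D_\kappa$. Likewise, the conclusion of Theorem 2.5(a) cannot be required along all geodesics, even when monotonicity is assumed along all of them.
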